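# Exact Capacity Results at High SNR for Gaussian Multi-Way Relay Channels with Unequal Reciprocal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian multi-way relay channel in which $L\ge3$ users exchange all their messages, at possibly different rates, over links with fixed reciprocal gains. Each user has power $P$, the relay has power at most $P$, and the users encode without feedback. We assume that the largest power gain is not exactly the sum of the others. Once $P$ exceeds a finite, gain-dependent threshold, the cut-set bound is shown to be achievable with no gap at every rate tuple whose entries all exceed a constant independent of $P$. This gives the exact sum capacity when the relay also has power $P$. In the same power range, the entire capacity region is obtained for three users, and for $L$ users whose power gains are within a factor $2(L-2)$ of each other. The main tool is a form of functional-decode-forward in which all users transmit together and the relay decodes $L-1$ integer combinations of their codewords.

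## I. Introduction

In the multi-way relay channel (MWRC) with full data exchange, $L$ users hear only a relay, and each wants the messages of all the others.

Ong, Johnson and Kellett [1] found the capacity region when the links are finite field adders. They used *functional-decode-forward* (FDF), in which the relay decodes a function of the messages, together with Tuncel's broadcast code [2]. They presented this as a step toward the capacity with unequal rates, which was open for the Gaussian MWRC in particular.

For the Gaussian channel, Gündüz *et al.* [3] derived a cut-set bound and inner bounds based on complete-decode-forward (CDF), amplify-forward and compress-forward. In symmetric networks, compress-forward is within a constant of the bound. Ong, Kellett and Johnson [4], [5] found the *common-rate* capacity for $L\ge3$ with *equal gains* and equal powers, by letting the users transmit in pairs. For two users, Nam, Chung and Lee [6] came within half a bit per real dimension of the cut-set bound, with a gap that vanishes as the signal-to-noise ratio (SNR) grows. We know of no earlier determination of the high-SNR capacity region or sum capacity for $L\ge3$ and general unequal gains.

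Here we keep the equal user powers of [4], let the relay have at most that power, and allow unequal rates and unequal reciprocal gains. As in [3], [4], the users encode without feedback. Let $s_1\ge\dots\ge s_L$ be the uplink SNRs, with sum $S$, and suppose that $s_1\ne S/2$. For fixed gains and all sufficiently large powers, we prove the following.

1. Every tuple in the cut-set region whose rates all exceed a gain-dependent constant is achievable.
2. If the relay has the same power as the users, the sum capacity is exactly
$$\frac1{L-1}\sum_{k=1}^L\log_2\bigl(1+\min\{s_k,S-s_k\}\bigr).$$
3. If $L=3$, or if $s_1\le2(L-2)s_L$, the capacity region is the whole cut-set region.

When $s_1<S/2$, the first two results also characterize the capacity with feedback. Our thresholds are finite, but we do not compute them.

The scheme builds on compute-and-forward [7] and its successive form [8], [9]. The use of unimodular coefficient matrices to avoid a sum-rate loss is from [8]. Scaling the users' lattices separately is from Zhu and Gastpar [10], [11], and one of our scalings is Costa's dirty-paper choice [12]. We add a perturbation of the scalings that makes $L-1$ combinations exactly equally hard to decode. If $s_1>S/2$, this lets the weaker users attain their multiple-access sum capacity while each of them is aligned with user 1. If $s_1<S/2$, it brings the uplink to within $o(1)$ of the downlink constraints, and a small share of pairwise transmissions then carries it strictly past them.

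Sec. II gives the model and Sec. III the upper bound. Sec. IV constructs the uplink code. Sec. V develops the coding strategy and proves the capacity theorem, and Sec. VI compares the strategy with earlier ones.

## II. Channel Model

The users are nodes $1,\dots,L$, with $L\ge3$, and the relay is node $0$. The complex channel is:

- Uplink: $Y_0=\sum_{k=1}^Lh_kX_k+Z_0$.
- Downlink: $Y_k=h_kX_0+Z_k$, for $1\le k\le L$.

The noises are independent $\mathcal{CN}(0,1)$ variables. The gains are known to all nodes, and $|h_1|\ge\dots\ge|h_L|>0$. Over $n$ channel uses, each user spends energy at most $nP$ and the relay at most $nP_0$, where $0<P_0\le P$.

The messages $W_k$ are independent and uniform, with rates $R_k$. The codeword of user $k$ depends only on $W_k$. We say *with feedback* when it may also depend on that user's past outputs. The relay's input depends on its past outputs. Each user estimates all messages from its own message and outputs. The capacity region is the closure of the set of rate tuples for which the error probability can be made arbitrarily small, and we call its members *achievable*.

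Logarithms are to base 2, and $C(x)=\log(1+x)$. Define
$$s_k=|h_k|^2P,\qquad t_k=|h_k|^2P_0,\qquad S=\sum_ks_k,\qquad \sigma_k=s_k/S.$$
The probability vector $\sigma$ depends only on the gains, which are fixed throughout. For a set $\mathcal A$ of users, $R_{\mathcal A}$ and $s_{\mathcal A}$ denote sums over $\mathcal A$. We write $R_\Sigma=\sum_kR_k$ and $R_k^c=R_\Sigma-R_k$, and likewise for other tuples.

## III. A Capacity Upper Bound

**Theorem 1** (see [3]). *Every achievable tuple satisfies*
$$R_{\mathcal A}\le C(s_{\mathcal A})\quad\text{for every nonempty proper set }\mathcal A\text{ of users},\tag{1}$$
$$R_k^c\le C(t_k)\quad\text{for every }k.\tag{2}$$
*The bound (2) also holds with feedback.*

*Proof of Theorem 1:* A user outside $\mathcal A$ decodes $W_{\mathcal A}$ from its own message, a function of $Y_0^n$, and independent noise. By Fano's inequality,
$$nR_{\mathcal A}\le I(W_{\mathcal A};Y_0^n\mid W_{\mathcal A^c})+o(n).$$
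The codewords are independent, so this mutual information is at most $nC(s_{\mathcal A})$.

With or without feedback, the differential entropy of $Y_k^n$ given $W_k$ is at most $n\log(\pi e(1+t_k))$. Given all messages, it is at least $n\log(\pi e)$. Fano's inequality gives (2). ∎

Let $\mathcal O$ be the set of nonnegative tuples satisfying (1) and (2). Since $t_k\le s_k$, every tuple in $\mathcal O$ satisfies
$$R_k^c\le c_k\triangleq C\bigl(\min\{s_k,S-s_k\}\bigr),\qquad1\le k\le L.\tag{3}$$
Here $c_k=C(s_k)$, except when $k=1$ and $\sigma_1>1/2$.

## IV. A Linear Code for Decoding Integer Combinations

Let $\mathbb G$ be the ring of Gaussian integers. A *slot* has finitely many *streams*. Stream $\ell$ has an owner (a user), a gain $\gamma_\ell\in\mathbb C$, a variance $v_\ell>0$ and a rate $r_\ell>0$. The *power* of the stream is $|\gamma_\ell|^2v_\ell$, and the power of a user is the total over its streams.

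Associate with the slot independent variables $V_\ell\sim\mathcal{CN}(0,v_\ell)$ and the output $Y=\sum_\ell\gamma_\ell V_\ell+Z_0$. The slot also has an ordered list of linearly independent *equations*
$$E_j=\sum_\ell a_{j\ell}V_\ell,\qquad a_{j\ell}\in\mathbb G,$$
with every stream appearing in at least one. Put $\tau_j=\operatorname{Var}(E_j\mid Y,E_1,\dots,E_{j-1})$. The slot is *admissible* if
$$r_\ell\le\log(v_\ell/\tau_j)\quad\text{whenever }a_{j\ell}\ne0.\tag{4}$$

The next lemma is a version of successive compute-and-forward [8], [9]. We prove the form we need, using the binning method of [13].

**Lemma 1.** *Fix an admissible slot and $0<\eta<1$. There are random codebooks of length $n$, with $\lceil2^{n(1-\eta)r_\ell}\rceil$ indices for stream $\ell$, in which each index is either void or has a codeword, and distinct indices have distinct codewords. If the indices are independent and uniform, then with probability tending to one:*

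1. *no chosen index is void, so the chosen codewords $\mathbf V_\ell$ are defined;*
2. *for each user, the sum of $\gamma_\ell\mathbf V_\ell$ over its streams has energy at most $n$ times its power;*
3. *every $\sum_\ell a_{j\ell}\mathbf V_\ell$ is recovered from $\sum_\ell\gamma_\ell\mathbf V_\ell+\mathbf Z_0$.*

*Proof of Lemma 1:* Let the $\tilde V_\ell$ be independent, symmetrically truncated discrete Gaussians on $\epsilon\mathbb G$, with finite supports and variances strictly below $v_\ell$. By Riemann approximation they can be chosen so that, as $\epsilon\to0$,
$$H(\tilde V_\ell)+\log\epsilon^2\to\log(\pi ev_\ell).$$
Define $\tilde Y$ and $\tilde E_j$ from them. The linear estimator that attains $\tau_j$ has mean square error at most $\tau_j$ on these variables. Add to $\tilde E_j$ an independent variable that is uniform on a square of side $\epsilon$. The Gaussian entropy bound then gives
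$$H_j\triangleq H(\tilde E_j\mid\tilde Y,\tilde E_1,\dots,\tilde E_{j-1})\le\log\bigl(\pi e(\tau_j+\epsilon^2/6)\bigr)-\log\epsilon^2.$$
By (4), we can fix a small $\epsilon$ and numbers $b_\ell$ with
$$\max_{j:\,a_{j\ell}\ne0}H_j<b_\ell<H(\tilde V_\ell)-(1-\eta)r_\ell.$$

Choose a prime $q\equiv3\pmod4$, so that $\mathbb F=\mathbb G/q\mathbb G$ is a field. Take $q$ so large that $x\mapsto x/\epsilon\bmod q$ is injective on the supports of all $\tilde V_\ell$ and $\tilde E_j$. Draw one uniform matrix over $\mathbb F$ with $n$ columns. Let $G_\ell$ consist of its first $\lfloor nb_\ell/\log|\mathbb F|\rfloor$ rows, acting on sequences through this reduction.

For each stream, also draw a uniform syndrome $\mathbf d_\ell$ and a uniformly random map $\phi_\ell$ from sequences to indices. Draw the codeword of index $u$ from the i.i.d. law of $\tilde V_\ell$, conditioned on $G_\ell\mathbf x=\mathbf d_\ell$ and $\phi_\ell(\mathbf x)=u$. The index is void if this event has probability zero.

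The pair $(G_\ell,\phi_\ell)$ is a universal hash of rate below $H(\tilde V_\ell)$. By the leftover hash lemma [14], such a hash of an i.i.d. sequence is within $o(1)$ of uniform in total variation, on average over the hash. At a cost of $o(1)$ in probability, we may therefore assume that the transmitted sequences are i.i.d., independent of each other and of the hashes, and that the syndromes and indices are computed from them.

Under this law, claim 1 is automatic and claim 2 follows from the law of large numbers. By linearity, the receiver knows the syndrome of the $j$th combination under the rows common to all its streams. This is a universal hash of rate above $H_j$. Slepian–Wolf decoding [15], with the channel output and the earlier combinations as side information, recovers the combinations in order. ∎

A stream that appears in all equations is limited in (4) by the largest $\tau_j$, so unequal variances waste rate. A small change of the gains makes them equal.

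**Lemma 2.** *Let $a_1,\dots,a_J$ be linearly independent vectors, and let $\gamma=a_1+\sum_{j\ge2}\delta_ja_j$ with real $\delta_j$. Let the variances $v_\ell$ be positive continuous functions of $\delta$ near $0$. Put $E_j=a_j\cdot V$ and $Y=\gamma\cdot V+Z$, where $Z$ is independent complex Gaussian noise of variance $\nu\operatorname{Var}(\gamma\cdot V)$.*

*For every sufficiently small $\nu>0$ there is a $\delta$, tending to $0$ with $\nu$, for which $\tau_1=\dots=\tau_J$. The common value $\tau$ satisfies*
$$\tau^J=\frac{\nu}{1+\nu}\det\operatorname{Cov}(E_1,\dots,E_J).\tag{5}$$

*Proof of Lemma 2:* Use parameters $\epsilon_1,\dots,\epsilon_J>0$ with $\delta_j=\epsilon_1\cdots\epsilon_{j-1}$ and $\sqrt\nu=\epsilon_1\cdots\epsilon_J$. Put $E_{J+1}=Z/\sqrt\nu$, $B_J=E_{J+1}$ and $B_{j-1}=E_j+\epsilon_jB_j$, so that $Y=B_0$. The covariance of $(E_1,\dots,E_{J+1})$ extends continuously to $\epsilon=0$ and is positive definite there.

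Given $E_1,\dots,E_{j-1}$, observing $Y$ is the same as observing $E_j+\epsilon_jB_j$. Regress $B_j$ on $E_1,\dots,E_j$. Let $\kappa_j$ be the coefficient of $E_j$ and $\omega_j$ the residual variance. Then
$$\frac{\epsilon_j^2}{\tau_j}=\frac{\epsilon_j^2}{\operatorname{Var}(E_j\mid E_1,\dots,E_{j-1})}+\frac{|1+\epsilon_j\kappa_j|^2}{\omega_j}.$$
The right side is continuous and positive on a small cube $[0,\epsilon_0]^J$. Hence $\tau_j=\epsilon_j^2e^{2f_j(\epsilon)}$, where the $f_j$ are continuous on that cube and bounded in modulus by some $F$.

Set $\epsilon_j=\nu^{1/(2J)}e^{x_j}$, with $x$ in the compact convex set $\{\sum_jx_j=0,\ |x_j|\le2F\}$. For small $\nu$, all these $\epsilon$ lie in the cube. The map
$$x\mapsto\Bigl(\tfrac1J\sum_if_i(\epsilon)-f_j(\epsilon)\Bigr)_{j=1}^J$$
sends the set continuously into itself, so it has a fixed point by Brouwer's theorem. At that point $x_j+f_j$ does not depend on $j$, and neither does $\tau_j$. Since $x$ is bounded, $\delta\to0$ as $\nu\to0$.

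Finally, $\prod_j\tau_j=\det\operatorname{Cov}(E_1,\dots,E_J\mid Y)$ and $I(E_1,\dots,E_J;Y)=\log(1+1/\nu)$. These give (5). ∎

## V. Functional-Decode-Forward with Balanced Equations

### A. Uplink Schemes and the Downlink

A *scheme* time-shares finitely many admissible slots. The streams of each slot are partitioned into *layers*, subject to two rules:

- If a layer has one stream, then $V_\ell$ lies in the linear span of the equations.
- If a layer has several streams, then all differences $V_\ell-V_{\ell'}$ within it lie in that span.

The *value* of a layer on a set $\mathcal A$ of users is the total rate of its streams owned by $\mathcal A$. There is one exception: if the layer has several streams and $\mathcal A$ owns all of them, the smallest rate is omitted. Let $\rho(\mathcal A)$ be the sum of these values over all layers, weighted by the time fractions of their slots.

The scheme *supports* a tuple $R\ge0$ if $R_{\mathcal A}\le\rho(\mathcal A)$ for every nonempty proper $\mathcal A$. We call $R$ *supported* if some scheme supports it while giving each user $k$ average power at most $s_k$. The supported tuples form a convex set, and a supported tuple remains supported when its entries are lowered.

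**Lemma 3.** *A supported tuple that satisfies (2) is achievable.*

*Proof of Lemma 3:* Use message rates $(1-2\eta)R_k$, and the codes of Lemma 1 in each slot. The index of each stream is an independent, uniformly random function of its owner's message. User $k$ sends $h_k^{-1}\sum\gamma_\ell\mathbf V_\ell$, summed over its streams. It sends zero if an index is void or its energy limit would be exceeded. With probability tending to one, the relay recovers the list $T(W)$ of all equations in all slots, where $W=(W_1,\dots,W_L)$.

Consider a tuple $W'$ that differs from $W$ exactly on $\mathcal A$. The streams owned by $\mathcal A$ have fresh uniform indices under $W'$. Suppose that $W'$ has no void index and $T(W')=T(W)$.

- In a layer with one stream, or with a stream owned outside $\mathcal A$, every codeword must be unchanged.
- In any other layer, the codeword of the lowest-rate stream determines all the others.

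Codewords determine indices, so this event has probability at most $2^{-n(1-\eta)\rho(\mathcal A)+O(1)}$. There are at most $2^{n(1-2\eta)R_{\mathcal A}}$ such tuples, and none if $R_{\mathcal A}=0$. With probability tending to one, therefore, no such collision occurs for any proper $\mathcal A$.

On the downlink we use joint decoding as in [1], [2]. The relay has an independent Gaussian codeword, of power slightly below $P_0$, for each value of $T$. User $k$ seeks the tuple $W'$, with $W'_k=W_k$ and no void index, whose relay codeword is jointly typical with its output. It has at most $2^{n(1-2\eta)R_k^c}$ candidates, so (2) makes its error probability vanish.

The relay sends each $T$ in the following block. Using many blocks and letting $\eta\to0$ completes the proof. ∎

If a layer has one stream, or if its gains sum to zero, then its signal is a linear combination of its own equations. Such layers can be *stacked*. When they are decoded from the top down, each behaves as if it were alone over noise of variance $N$, where $N$ is one plus the power of the layers below it. Two standard layers are:

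- A *direct layer* has one stream, of power $p$ and rate $\log(1+p/N)$.
- A *pair layer* [6] has gains $1,-1$, variances $p,p'$ and the single equation $V-V'$. Since $\tau\le N$, the rates $\log(p/N)$ and $\log(p'/N)$ are admissible when positive.

Stacks of direct layers give the corner points of the multiple-access region. Hence
$$\text{every tuple }R\ge0\text{ that satisfies (1) and }R_\Sigma\le C(S)\text{ is supported.}\tag{6}$$

To go beyond (6), we establish the following property whenever $\sigma_1\neq1/2$.

> **Property (★).** There is a constant $K$ such that, for all large $S$, there are supported tuples $R^{(0)},\dots,R^{(L)}$ with
> - $(R^{(k)})_i^c\ge c_i$ for all $0\le k\le L$ and all users $i\ne k$;
> - $R^{(k)}_\Sigma\le\log S+K$ for $1\le k\le L$.

### B. Uplink with No Dominant User

Assume $\sigma_1<1/2$. Lemmas 4 and 5 describe schemes over noise of variance $N$. In both, user $k$ has power at most $\sigma_kS$, and the gains in every layer sum to zero. We write $\Lambda=\log(S/N)$, and $o(1)$ refers to $\Lambda\to\infty$.

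**Lemma 4.** *Let $w$ be a positive probability vector such that each of the numbers $\sqrt{w_k\sigma_k}$ is less than the sum of the others. Then a single layer supports a tuple $r$ with*
$$r_k^c=\Lambda+\log w_k+o(1)\quad\text{for all }k.$$

*Proof of Lemma 4:* The numbers $\sqrt{w_k\sigma_k}$ are the side lengths of a closed plane polygon. So they are the moduli of complex numbers that sum to zero. Scale these numbers up, round them to elements of $\mathbb G$ while keeping the sum zero, and divide by the greatest common divisor. This gives a primitive vector $a_1\in\mathbb G^L$ with zero sum and no zero entry, for which the normalization of $(|a_{1k}|^2/\sigma_k)_k$ is as close to $w$ as we wish. As $\mathbb G$ is a principal ideal domain, $a_1$ extends to a basis $a_1,\dots,a_{L-1}$ of the zero-sum vectors in $\mathbb G^L$.

Give each user one stream. Apply Lemma 2 with $v_k=\sigma_k/|\gamma_k|^2$ and $\nu=N/S$, and multiply the resulting gains by $\sqrt S$. The equations are a unimodular transform of $(V_k-V_1)_{k\ge2}$. Their covariance therefore has determinant $\bigl(\prod_iv_i\bigr)\sum_iv_i^{-1}$. With $r_k=\log(v_k/\tau)$, equation (5) gives
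$$r_k^c=\log\Bigl(1+\frac SN\Bigr)+\log\frac{v_k^{-1}}{\sum_iv_i^{-1}}.$$
Since $\gamma\to a_1$, the last fraction is eventually as close to $w_k$ as we wish. Each $r_k$ equals $\Lambda/(L-1)+O(1)$ and so is positive. Every user owns a stream, so $\rho(\mathcal A)=r_{\mathcal A}$ for proper $\mathcal A$. ∎

For $w=\sigma$ and $N=1$, this gives $r_k^c=\log s_k+o(1)$, which need not reach $c_k$. The next scheme supplies the missing margin. Let $H_2$ be the binary entropy function, and put
$$x=\sigma_L,\qquad b=\frac{L-2}{L-1}.$$

**Lemma 5.** *A scheme of pair layers supports a tuple $A$ with $A_k^c=\Lambda+\beta_k+o(1)$, for constants $\beta_k$ satisfying*
$$\sum_k\sigma_k\beta_k=-1-bH_2(x).$$

*Proof of Lemma 5:* Divide a circle of circumference one into arcs of lengths $\sigma_k$, and choose two antipodal points uniformly at random. Almost surely they select two distinct users, and user $k$ is selected with probability $2\sigma_k$. Time-share the pairs with these probabilities.

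Put $Q=S/\Lambda$ and $S'=S-Q/x$. Consider the time given to the pair $\{i,i'\}$, named so that $i\ne L$. Throughout this time, $i$ and $i'$ form the top pair layer, with power $S'/2$ each. For each of the $L-2$ users $k\notin\{i,L\}$, a separate fraction $\lambda$ of this time also has a lower pair layer. In it, user $L$ has power $(1-x)Q$ and user $k$ has power $xQ$. The average power of any user $k$ is at most $\sigma_kS'+Q\le\sigma_kS$.

Choose $\lambda$ so that
$$\alpha\triangleq\lambda\log\frac{xQ}N=\log\frac{S'}{2N}-(L-2)\lambda\log\frac{N+Q}N.\tag{7}$$
The right side is the time-averaged rate of each top stream. The solution satisfies $\lambda\to1/(L-1)$, so for large $\Lambda$ the time fractions are valid and all rates are positive. Set
$$A_k=\alpha\quad(k<L),\qquad A_L=\alpha+(L-2)\lambda\log\frac{1-x}x.$$

The top pair and the lower pairs are the edges of a tree on the users. Rooting the tree outside a proper set $\mathcal A$ shows that at least $|\mathcal A|$ edges meet $\mathcal A$. Each of them contributes at least $\alpha$ to $\rho(\mathcal A)$. If $L\in\mathcal A$, each lower edge contributes a further $\lambda\log((1-x)/x)$. So the scheme supports $A$.

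By (7),
$$A_L^c=(L-1)\alpha=\log\frac{S'}{2N}+(L-2)\lambda\log\frac{xQ}{N+Q}.$$
Thus $\beta_L=-1+b\log x$, and $\beta_k=-1+b\log(1-x)$ for $k<L$. Averaging with weights $\sigma_k$ gives the claim. ∎

**Lemma 6.** *The entropy of $\sigma$ satisfies $H(\sigma)>1+bH_2(x)$.*

*Proof of Lemma 6:* Entropy is concave. It suffices to check the vertices of the polytope of probability vectors with all entries in $[x,1/2]$.

Suppose first that $y=(L-1)x\ge1/2$. The vertices are the permutations of $(1-y,x,\dots,x)$. Their entropy is $H_2(y)+y\log(L-1)$, which increases with $y$ up to $y=(L-1)/L$. It is therefore at least $1+\frac12\log(L-1)\ge1+b$. Since $x\le1/3$, we have $H_2(x)<1$.

Otherwise the vertices are the permutations of $(\frac12,\frac12-(L-2)x,x,\dots,x)$.

- For $L=3$, the entropy is $1+\frac12H_2(2x)$. This exceeds $1+\frac12H_2(x)$ because $2x<1/2$.
- For $L\ge4$, we have $x<1/6$. Merging entries shows that the entropy is at least $1+\frac12(H_2(4x)+4x)$. The function $H_2(4x)+4x-2H_2(x)$ is concave on $[0,1/6]$, vanishes at $0$, and exceeds $0.28$ at $1/6$. So the entropy exceeds $1+H_2(x)$. ∎

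**Lemma 7.** *Property (★) holds if $\sigma_1<1/2$.*

*Proof of Lemma 7:* Use Lemma 5 for a fraction $\theta$ of the time. For the rest, use Lemma 4 with
$$w_k=\frac{(\sigma_k2^{-\theta\beta_k})^{1/(1-\theta)}}{\mu(\theta)},$$
where $\mu(\theta)$ normalizes $w$. At $\theta=0$ we have $w=\sigma$, so the hypothesis of Lemma 4 holds for small $\theta$. The mixture supports a tuple $A'$ with
$$(A')_k^c=\Lambda+\log\sigma_k+g+o(1),\qquad g=-(1-\theta)\log\mu(\theta).\tag{8}$$
Now $\mu(0)=1$, and Lemmas 5 and 6 give
$$\mu'(0)=(\ln2)\bigl(1+bH_2(x)-H(\sigma)\bigr)<0.$$
Fix a small $\theta$ for which $g>0$.

Choose $\eta>0$ with $\log(1-\eta)>-g/4$, and run the mixture with $(1-\eta)S$ in place of $S$. For $R^{(0)}$, take $N=1$. For $R^{(k)}$ with $k\ge1$, take $N=S/D$ for a large constant $D$, and place below every slot a direct layer of user $k$ with power $N-1$ and rate $\log N$. Choose $D$ so that $1/D\le\eta\sigma_L$ and the error term in (8) has modulus at most $g/4$.

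The power limits are then met. For every user $i\ne k$ and large $S$,
$$(R^{(k)})_i^c\ge\log s_i+g/2\ge c_i.$$
For $k\ge1$, the rates of the upper layers are bounded in terms of $D$, so $R^{(k)}_\Sigma\le\log S+K$. ∎

### C. Uplink with a Dominant User

If $\sigma_1>1/2$, then $c_1$ is the multiple-access sum capacity of users $2,\dots,L$. No scheme can exceed it, so it has to be attained with equality.

**Lemma 8.** *Property (★) holds if $\sigma_1>1/2$.*

*Proof of Lemma 8:* Fix $k\in\{0,\dots,L\}$. Let $N=1$ if $k=0$ and $N=S/D$ otherwise, where $D$ is a large constant. Put
$$z=1+S-s_1,\qquad p_0=N-1,\qquad p_1=s_1-p_0,$$
so that $c_1=\log z$. Let $p_2,\dots,p_L$ be positive numbers with sum $z-N$, to be chosen below.

*The layer.* We use a single layer with streams $0,1,\dots,L$. Stream $i\ge1$ belongs to user $i$. Stream $0$ belongs to user $k$, and is omitted if $k=0$. Stream $i\ne1$ has gain $p_i$ and variance $1/p_i$. Stream $1$ has gain $-z$ and variance $p_1/z^2$. Thus stream $i$ has power $p_i$, and
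$$Y=Y'-zV_1,\qquad Y'=\sum_{i\ne1}p_iV_i+Z_0.$$
Here $\operatorname{Var}Y'=z$ and $\operatorname{Cov}(V_i,Y')=1$ for $i\ne1$. Put $U_i=V_i-V_1$. As in [12], the variables
$$U_i-Y/z=V_i-Y'/z\qquad(i\ne1)$$
are jointly independent of $(Y',V_1)$, and hence of $Y$. So the covariance of $(U_i)_{i\ne1}$ given $Y$ equals that of $(V_i)_{i\ne1}$ given $Y'$.

*The equations.* Take a basis $a_1,\dots,a_{L-1}$ of $\mathbb Z^{L-1}$ in which $a_1$ has positive entries. The equations are $a_j\cdot(U_2,\dots,U_L)$, followed by $U_0$ if $k\ge1$. The first $L-1$ variances $\tau_j$ are those of $a_j\cdot(V_2,\dots,V_L)$, observed through $\sum_{i\ge2}p_iV_i$ in noise of variance $N$.

Apply Lemma 2 with $v_i=1/\gamma_i$ and $\nu=N/(z-N)$, and take $(p_2,\dots,p_L)$ proportional to the resulting $\gamma$. This rescaling multiplies all $\tau_j$ by the same factor. So they have a common value $\tau$, and (5) gives
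$$\tau^{L-1}=\frac Nz\prod_{i\ge2}\frac1{p_i}.\tag{9}$$

If $k\ge1$, the last equation has conditional variance
$$\operatorname{Var}(V_0\mid p_0V_0+Z_0)=\frac1{p_0N}=O(S^{-2}).$$
By (9), $\tau\ge N/z^2\ge1/(DS)$ for large $S$. The last variance is therefore below $\tau$.

*The rates.* It follows that (4) holds with
$$r_0=\log N,\qquad r_1=\log\frac{p_1}{z^2\tau},\qquad r_i=\log\frac1{p_i\tau}\quad(i\ge2).$$
By (9), $\sum_{i\ge2}r_i=\log(z/N)$. Let $R_i$ be the total rate of the streams of user $i$. The layer supports $R$, and
$$R_1^c=\log z\quad(k\ne1),\qquad R_i^c=\log\frac{p_1p_i}z\quad(i\ge2,\ i\ne k).\tag{10}$$

*The powers.* Fix $0<\eta<1$ with $(1-\eta)^2\sigma_1>1-\sigma_1$, and let $\sigma'=(\sigma_i/(1-\sigma_1))_{i\ge2}$. Choose $L-1$ affinely independent rational probability vectors that contain $\sigma'$ in the relative interior of their convex hull and are entrywise at least $(1-\eta/2)\sigma'$. Each is proportional to a primitive integer vector, which we use as $a_1$ in one slot.

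Let $\bar p$ be $(s_2,\dots,s_L)$ with $p_0$ subtracted from the entry of user $\max\{k,2\}$. Its entries sum to $z-N$, and its normalization is within $O(1/D)$ of $\sigma'$. When $D$ and $S$ are large, $\nu$ is small, so the normalized power vectors of the slots are close to the chosen rational vectors. We can therefore fix $D$ so that, for all large $S$:

- $\bar p$ is a convex combination of the vectors $(p_2,\dots,p_L)$ of the slots;
- $p_i\ge(1-\eta)s_i$ for every $i\ge1$ in every slot;
- all rates are positive.

The last point holds because the differences among $r_1,\dots,r_L$ are bounded uniformly in large $D$ and $S$, while $\sum_{i\ge2}r_i=\log(z/N)$ is large.

Time-share the slots with these weights, and let $R^{(k)}$ be the average tuple. All power limits are met. The choice of $\eta$ gives $p_1p_i/z\ge1+s_i$ for large $S$, so (10) yields $(R^{(k)})_i^c\ge c_i$ for every $i\ne k$. If $k\ge1$, then $r_1,\dots,r_L$ are bounded in terms of $D$, so $R^{(k)}_\Sigma\le\log S+K$. ∎

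### D. One More Tuple for Three Users

**Lemma 9.** *Let $L=3$ and $\sigma_1\ne1/2$. For large $S$, the tuple*
$$R^\dagger=\bigl(c_2-C(s_3),\ c_1-C(s_3),\ C(s_3)\bigr)$$
*is supported whenever its entries are positive.*

*Proof of Lemma 9:* Put $N=1+s_3$, and let $d>0$ be of order $S$. Use one layer, with
$$\gamma=\bigl(-(s_2+d),\ s_2,\ ds_3/N\bigr),\qquad v_k=s_k/\gamma_k^2.$$
The equations are $E_1=V_2-V_1$ and $E_2=V_3-V_1$.

With $Y'=\gamma_3V_3+Z_0$, we have $Y=s_2E_1+Y'-dV_1$. Hence
$$E_2-(Y-s_2E_1)/d=V_3-Y'/d.$$
Since $\mathbb E[V_3\mid Y']=Y'/d$, the right side is independent of $(Y',V_1,V_2)$. So $\tau_2=v_3/N$, which is of order $S^{-2}$.

Put $w_k=1/v_k$ and $\Omega=w_1+w_2+d^2/N$. The inverse covariance of $(V_1,V_2)$ given $Y$ is
$$\operatorname{diag}(w_1,w_2)+(\gamma_1,\gamma_2)^{\mathsf T}(\gamma_1,\gamma_2)/N.$$
Inverting gives $\tau_1=N\Omega/(w_1w_2(1+S))$, which is of order $S^{-1}$. Thus $\tau_2\le\tau_1$ for large $S$, and (4) permits
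$$r_1=\log\frac{(1+S)w_2}{N\Omega},\qquad r_2=\log\frac{(1+S)w_1}{N\Omega},\qquad r_3=\log N.$$
It remains to choose $d$ so that $(1+S)w_k/\Omega\ge2^{c_k}$ for $k=1,2$.

If $\sigma_1>1/2$, take $d=N$ and put $z=1+s_2+s_3$. The two quantities are then $z=2^{c_1}$ and $s_1s_2/z$. The latter exceeds $1+s_2$ for large $S$.

If $\sigma_1<1/2$, take $d=s_1-s_2+\eta S$. As $\eta\to0$, we have $w_k/S\to\sigma_k$ for $k=1,2$, and the large-$S$ limit of $\Omega/S$ tends to
$$\sigma_1+\sigma_2+(\sigma_1-\sigma_2)^2/\sigma_3.$$
This is below $1$ because $0\le\sigma_1-\sigma_2<\sigma_3$. So a small fixed $\eta>0$ works for all large $S$. ∎

### E. The Capacity

**Theorem 2.** *Consider the Gaussian MWRC of Sec. II, with $L\ge3$ and $|h_1|^2\ne\sum_{k\ge2}|h_k|^2$. There are finite constants $M$ and $P^*$, depending only on the gains, such that the following hold for all $P\ge P^*$ and $0<P_0\le P$.*

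*(a) A tuple with $\min_kR_k\ge M$ is achievable if and only if it satisfies (1) and (2).*

*(b) If $P_0=P$, the sum capacity is $\frac1{L-1}\sum_kc_k$.*

*(c) The capacity region equals $\mathcal O$ if $L=3$, or if*
$$\sigma_1\sigma_2\cdots\sigma_m<\sigma_{m+1}+\dots+\sigma_L\quad\text{for }2\le m\le L-1.\tag{11}$$
*Condition (11) holds whenever $|h_1|^2\le2(L-2)|h_L|^2$.*

*(d) If $\sigma_1<1/2$, then a tuple with $\min_kR_k\ge M$ is achievable, with or without feedback, if and only if it satisfies (2). In this case (b) also holds with feedback.*

*Proof of Theorem 2:* Define
$$\Delta(B)=\{R\in\mathbb R^L:\ R_i^c\le c_i\text{ for all }i,\ R_\Sigma\ge B\}.$$
In the affine coordinates $u_i=c_i-R_i^c$, this is the simplex $\{u\ge0,\ \sum_iu_i\le U\}$, where $U=\sum_ic_i-(L-1)B$. For $B=\log S+O(1)$ and large $S$, we have $U>0$.

We first show that every tuple in $\Delta(\log S+K)$ is supported. By Lemmas 7 and 8, Property (★) holds. In the new coordinates, $R^{(0)}$ has $u\le0$. For $k\ge1$, the tuple $R^{(k)}$ has $u_i\le0$ for $i\ne k$, and $\sum_iu_i\ge U$.

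Take any linear functional $\sum_i\lambda_iu_i$. If all $\lambda_i\le0$, its maximum on the simplex is $0$, and its value at $R^{(0)}$ is at least $0$. Otherwise, let $\lambda_k>0$ be the largest coefficient. The maximum on the simplex is $\lambda_kU$, and the value at $R^{(k)}$ is
$$\lambda_k\sum_iu_i+\sum_{i\ne k}(\lambda_i-\lambda_k)u_i\ge\lambda_kU.$$
So no hyperplane separates a point of the simplex from the convex hull of $R^{(0)},\dots,R^{(L)}$. The simplex lies in that hull, and all its points are supported.

*(a) and (b).* Put $M=K+\log(1/\sigma_L)$. Let $R$ satisfy (3), with all entries at least $M$. Raise its entries equally until $R_i^c=c_i$ for some $i$. The raised tuple has
$$R_\Sigma=c_i+R_i\ge\log(\sigma_LS)+M=\log S+K.$$
It is therefore supported, and so is the original tuple. Lemma 3 and Theorem 1 give (a).

The vertex $R^*$ with $u=0$ is supported, and it satisfies (2) when $P_0=P$. Its sum rate is $\sum_kc_k/(L-1)$. Summing (3) over $k$ gives the matching converse, which proves (b).

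*(d).* If $\sigma_1<1/2$, then (2) implies (3). The arguments just given thus use no constraint other than (2), and (2) remains necessary with feedback.

*(c).* By (6) and Lemma 3, it suffices to show that every tuple in $\mathcal O\cap\Delta(C(S))$ is supported. All points of $\Delta(C(S))$ have positive entries, because $R_i\ge C(S)-c_i$. Its vertices are $R^*$ and $V^{(1)},\dots,V^{(L)}$. Here $V^{(k)}$ has sum $C(S)$, and its entries for $i\ne k$ are the bounded numbers $C(S)-c_i$.

Assume (11). We check that $V^{(k)}$ satisfies (1) for large $S$. This is clear if $k\notin\mathcal A$. If $k\in\mathcal A$, then (1) reads
$$\sum_{i\notin\mathcal A}\bigl(C(S)-c_i\bigr)\ge C(S)-C(s_{\mathcal A}).$$
When one user is outside $\mathcal A$, this follows from the definition of $c_i$. When $m\ge2$ users are outside, the left side is at least $-\log(\sigma_1\cdots\sigma_m)-o(1)$, and the right side is at most $-\log(\sigma_{m+1}+\dots+\sigma_L)+o(1)$. So (11) suffices. By (6), every $V^{(k)}$ is supported, and hence so is the whole simplex.

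For the stated sufficient condition, note that $\sigma_i<1/i$ for $i<L$. Thus $\sigma_1\cdots\sigma_m<\sigma_1/m!$. The right side of (11) is at least $(L-m)\sigma_L$, and $m!\,(L-m)\ge2(L-2)$ for $2\le m\le L-1$.

Now let $L=3$. On $\Delta(C(S))$, the two-user constraints in (1) follow from (3), and $R_1,R_2\le R_3^c\le C(s_3)$. So (1) reduces to $R_3\le C(s_3)$. Cut the simplex by this half-space. A vertex of the resulting polytope is of one of three kinds.

- It has sum $C(S)$, and is supported by (6).
- It is $R^*$, which is supported.
- It has $R_3=C(s_3)$ and lies on an edge from $R^*$ to some $V^{(k)}$.

The third entries of $R^*$, $V^{(1)}$ and $V^{(2)}$ are at most $\frac12\log S+O(1)$, which is below $C(s_3)$ for large $S$. So in the last case $k=3$. On that edge $R_1^c=c_1$ and $R_2^c=c_2$. The vertex is therefore $R^\dagger$, which is supported by Lemma 9. ∎

*Remark 1:* The proof uses the downlink only through the inequalities $t_k\le s_k$. Parts (a) and (c) therefore hold for any downlink SNRs that satisfy them.

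*Remark 2:* Two uses of a real channel form one use of a complex channel. Theorem 2 thus holds for the real model of [3], [4], with all rates halved.

### F. A Note on the Excluded Gains

Suppose $\sigma_1=1/2$ and $P_0=P$. If user 1 lowers its power by a small fixed factor $1-\eta$, no user is dominant, and only $c_1$ changes, by at most $\log(1/(1-\eta))$. The tuple $R^*$ of this modified uplink is achievable for large $P$. So for these gains, the formula in Theorem 2(b) is correct up to a term that vanishes as $P\to\infty$. We do not know whether it is exact.

## VI. Comparison of Coding Strategies

We take $P_0=P$ in this section.

### A. Complete-Decode-Forward

CDF achieves the part of $\mathcal O$ with $R_\Sigma\le C(S)$ [3]. Summing (2) shows that this is all of $\mathcal O$ when
$$\prod_k(1+s_k)\le(1+S)^{L-1},$$
and in particular when $S\le1$. For the gains covered by Theorem 2(c), the capacity region is therefore known outside a bounded interval of powers. At high power, CDF misses the sum capacity by $(\log S)/(L-1)-O(1)$.

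### B. Compress-Forward

With Gaussian quantization noise of variance $N_Q$, the region of [3, Prop. 3] requires
$$R_L^c\le\min\Bigl\{C\Bigl(\frac{S-s_L}{1+N_Q}\Bigr),\ C(s_L)-C\Bigl(\frac1{N_Q}\Bigr)\Bigr\}.$$
Even for the best $N_Q$, this is below $c_L$ by $\log(1/(1-\sigma_L))-o(1)$. That region thus keeps a constant gap to the sum capacity.

### C. Discussion

Over a finite field, pairwise transmission with rate splitting is optimal [1], because a silent user gives up nothing. On the Gaussian channel the power limits matter. Suppose pairs take turns at received power $S/2$ each, as in [4]. Then user $k$ can be active for at most a fraction $2\sigma_k$ of the time, whereas the sum capacity requires every rate to be $(\log S)/(L-1)+O(1)$. This schedule fails once $\sigma_L<1/(2(L-1))$. Balanced equations let a weak user transmit all the time, aligned with all the others, while the relay still decodes only a function of the messages.

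Several cases remain open. For $L\ge4$ and gains that violate (11), our proof leaves undecided at most a strip of bounded width, namely the tuples of $\mathcal O$ with $C(S)<R_\Sigma<\log S+K$. We have also not treated intermediate powers, a relay stronger than the users, or feedback when one user dominates.
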